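# A Short Proof of the PALO Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Greiner's PALO₁ algorithm hill-climbs on expected utility while seeing only random samples. The main theorem of [Gre93] asserts that, with high probability, each climb is an improvement and the answer is nearly a local optimum; that each stage uses polynomially many samples; and that the algorithm halts almost surely. The proof given there bounds four kinds of error, and then treats halting separately. This note derives both probabilistic claims from one estimate: the expected number of misjudged neighbors, over the whole run, is at most $\delta$. The algorithm and its constants are unchanged. Two qualifications that are tacit in the original proof turn out to be necessary: the sample bound depends on the stage number, and halting can fail in an infinite space. We also prove halting in infinite spaces when the utility takes finitely many values, and give a variant that needs neither qualification.

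## 1 Introduction

We work in the setting of [Gre93]. There is a space $\mathcal S_\Theta$ of performance elements, and a set $\mathcal T$ of maps from this space to itself. The *neighbors* of $\Theta$ form the set $\mathcal T[\Theta]=\{\tau(\Theta):\tau\in\mathcal T\}\setminus\{\Theta\}$, which we assume is finite for every element reached. An oracle supplies independent samples $q\in\mathcal Q$ from one unknown distribution. The utilities $c(\Theta,q)$ all lie in an interval of length $\lambda>0$, and elements are ranked by $\mathrm C[\Theta]=E[c(\Theta,q)]$. Fix $\epsilon>0$ and $0<\delta<1$.

**Definition 1** (after [Gre93]) *Consider an algorithm that visits $\Theta_1,\Theta_2,\ldots$, each a neighbor of the one before, and returns its current element if it halts. It is a "PALO-algorithm" if*

1. *with probability at least $1-\delta$, every climb strictly increases $\mathrm C$, and any returned element $\Theta_m$ satisfies $\mathrm C[\tau(\Theta_m)]<\mathrm C[\Theta_m]+\epsilon$ for all $\tau\in\mathcal T$;*
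2. *the number of samples drawn at $\Theta_j$ is polynomial in $1/\epsilon$, $1/\delta$, $\lambda$ and $|\mathcal T[\Theta_j]|$; and*
3. *it halts with probability 1.* □

## 2 PALO₁ Algorithm, and its Guarantees

Call the time spent at $\Theta_j$ *stage* $j$. Each neighbor $\Theta'$ of $\Theta_j$ has an observed advantage and a true *gain*,

$$X(q)=c(\Theta',q)-c(\Theta_j,q),\qquad \mu=E[X]=\mathrm C[\Theta']-\mathrm C[\Theta_j].$$

Its *range* is $\Lambda=\Lambda(\Theta_j,\Theta')=\sup_q X(q)-\inf_q X(q)\le2\lambda$. Let $\Lambda[\Theta_j]$ be the largest range among the $n=|\mathcal T[\Theta_j]|$ neighbors, and put

$$\delta_j=\frac{6\delta}{\pi^2j^2},\qquad L=L_j=\left\lceil 2\left(\frac{\Lambda[\Theta_j]}{\epsilon}\right)^2\ln\frac{2n}{\delta_j}\right\rceil. \tag{1}$$

Write $\bar X_i$ for the average of $X$ over the first $i$ samples of the stage. The algorithm compares this average with the barrier

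$$r_i=\Lambda\sqrt{\frac1{2i}\ln\frac{2(L-1)n}{\delta_j}}\quad(1\le i<L),\qquad r_L=\frac\epsilon2 . \tag{2}$$

Each neighbor has its own $X$, $\mu$, $\Lambda$ and $r_i$.

> **Algorithm** PALO₁$(\Theta_1,\mathcal T,\epsilon,\delta)$
>
> At stage $j=1,2,\ldots$, repeat the following for $i=1,\ldots,L$:
>
> - Draw a sample, and update each neighbor's $\bar X_i$.
> - **If** some neighbor has $\bar X_i>r_i$, make any such neighbor $\Theta_{j+1}$ and begin stage $j+1$.
> - **Else if** $i=L$, or every neighbor has $\bar X_i<\epsilon-r_i$, **return** $\Theta_j$.

Figure 1: PALO₁, written with one barrier per neighbor

This code makes the same decisions as Figure 1 of [Gre93]. That figure leaves two degenerate cases undefined: when $n=0$ we return at once, and when $\Lambda[\Theta_j]=0$ we take $L=1$.

Theorem 1 (Appendix A) establishes Part 1 of Definition 1 in every space, Part 2 with the original bound $L_j$, and Part 3 in every space that has no infinite improving path. The last class includes all finite spaces.

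**Comments on the Proof:** First, the reflection $X\mapsto\epsilon-X$ turns the stopping test into the climbing test. It also turns a neighbor that is too good to overlook ($\mu\ge\epsilon$) into one that is not worth climbing to ($\mu\le0$). The four error events of [Gre93] (early or late, climbing or stopping) thus become one event: an average with non-positive mean reaches its barrier.

Second, we bound the expected *number* of errors. Correctness holds because this number is usually zero, and halting because it is almost surely finite. This replaces the separate halting argument of [Gre93]. That argument multiplies error probabilities along a single sequence of stages, which does not by itself exclude infinitely many errors at unspecified stages.

Third, the proof covers the boundary gains $\mu=0$ and $\mu=\epsilon$. Definition 1 requires these, but the original error events omit them.

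Finally, the tools are not new. The use of Hoeffding's inequality [Hoe63] with a union bound is Greiner's, as is the observation that no neighbor can be both too bad and too good. A single piecewise barrier appears in the account by Ceren, Doshi and He [CDH18] of Perkins' adaptation of PALO [Per02]. For the proof of their corresponding guarantee, those authors refer to Greiner's journal article [Gre96]. Passing from summable error probabilities to eventual monotonicity is the standard Borel–Cantelli argument; [ZS26] is a recent use of it in noisy search. What this note adds to the proof is the reduction of the whole analysis to one count.

**Limits of the Theorem:** The proof in [Gre93] treats $L_j$ as a polynomial although it contains $\ln j$. It also assumes that an endless run must cycle, which presupposes a finite space. Read without these qualifications, Parts 2 and 3 are false for PALO₁, as the following example shows.

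Let $q$ be uniform on $\{-1,1\}$, and let $\epsilon=1$. The elements are $A_1,A_2,\ldots$ and $B$, with

$$c(A_k,q)=-1/k,\qquad c(B,q)=q-3,$$

so we may take $\lambda=4$. One transformation sends each $A_k$ to $A_{k+1}$ and fixes $B$; a second sends everything to $B$. Start at $A_1$.

At $A_k$, the neighbor $B$ has range 2, so $L\ge2$. Its advantage is always negative, so it is never chosen. The neighbor $A_{k+1}$ has range 0, so $\bar X_1=1/(k(k+1))>0=r_1$. Hence PALO₁ climbs forever, on every sequence of samples, although no element has more than two neighbors.

Now cut the chain at $A_m$, letting the first transformation fix $A_m$. The algorithm reaches $A_m$ at stage $m$, and its only neighbor $B$ has $\bar X_i\ge-4$. An early return therefore needs $r_i<5$, which forces $i>\frac2{25}\ln(1/\delta_m)$. A late return needs $L\ge8\ln(1/\delta_m)$ samples. Both bounds tend to infinity with $m$, while $\epsilon$, $\delta$, $\lambda$ and $n=1$ stay fixed. So the sample bound must depend on the stage number.

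The endless run above uses ever smaller differences in utility. Theorem 2 shows that PALO₁ does halt almost surely, in any space, when $c$ takes finitely many values, as it does for classification accuracy or bounded integer costs.

## 3 Another PALO-Algorithm

A small change gives an algorithm that meets Definition 1 literally, in every space. Charge a toll of $\epsilon/2$ for each climb: that is, run Figure 1 on $X-\epsilon/2$ in place of $X$, with accuracy parameter $\epsilon/2$ in place of $\epsilon$. In addition, return the current element after $K=\lceil2\lambda/\epsilon\rceil$ climbs. (This cap is borrowed from the batched PALO₂ of [Gre93].)

This variant always halts, and by Equation 1 each stage draws at most

$$1+32\left(\frac\lambda\epsilon\right)^2\ln\frac{\pi^2K^2n}{3\delta}$$

samples. The error estimate in Theorem 1 uses only the mean and range of $X$, so it applies to the shifted variables. Thus, with probability at least $1-\delta$, every climb has $\mu-\epsilon/2>0$, and a return through Figure 1 occurs only if every neighbor has $\mu-\epsilon/2<\epsilon/2$. On this event the cap is never reached, since $K$ such climbs would raise $\mathrm C$ by more than $\lambda$. Part 1 follows.

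## A Proofs

Theorem 1 uses one outside result, Hoeffding's inequality [Hoe63, Theorem 2]. If $\bar Y_i$ is the average of $i$ independent copies of a variable $Y$ that has $E[Y]\le0$ and lies in an interval of length $\Lambda>0$, then

$$Pr[\,\bar Y_i\ge r\,]\le e^{-2ir^2/\Lambda^2}\qquad(r>0).$$

**Theorem 1** *PALO₁ has the following properties.*

1. *With probability at least $1-\delta$, every climb strictly increases $\mathrm C$, and any returned $\Theta_m$ satisfies $\mathrm C[\tau(\Theta_m)]<\mathrm C[\Theta_m]+\epsilon$ for all $\tau\in\mathcal T$.*
2. *A stage $j$ with $n\ge1$ neighbors draws at most $L_j\le1+8(\lambda/\epsilon)^2\ln\bigl(\pi^2j^2n/(3\delta)\bigr)$ samples.*
3. *It halts with probability 1 if $\mathcal S_\Theta$ is finite or, more generally, has no infinite path of neighbors along which $\mathrm C$ strictly increases.*

**Proof:** Part 2 is Equation 1 with $\Lambda[\Theta_j]\le2\lambda$.

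Say that a stage *misjudges* a neighbor if $\mu\le0$ and the stage climbs to it, or if $\mu\ge\epsilon$ and the stage returns. Let $N$ count the misjudgments in the whole run. We show that $E[N]\le\delta$.

Condition on the history before stage $j$, and regard that stage's $L$ fresh samples as drawn in advance. Fix a neighbor with $\mu\notin(0,\epsilon)$. Climbing to it requires $\bar X_i>0$ and returning requires $\bar X_i<\epsilon$, so it cannot be misjudged if $X$ is constant. Otherwise $\Lambda>0$, and we set

$$Y=\begin{cases}X&\text{if }\mu\le0,\\ \epsilon-X&\text{if }\mu\ge\epsilon.\end{cases}$$

Then $Y$ has range $\Lambda$ and $E[Y]\le0$. By Figure 1, misjudging this neighbor at sample $i$ forces $\bar Y_i\ge r_i$. (For a return at $i=L$, use $\epsilon-r_L=r_L$.) By Hoeffding's inequality, the neighbor is therefore misjudged with probability at most

$$\sum_{i=1}^{L}e^{-2ir_i^2/\Lambda^2}\;\le\;\frac{\delta_j}{2n}+\frac{\delta_j}{2n}\;=\;\frac{\delta_j}{n}. \tag{3}$$

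Here each term with $i<L$ equals $\delta_j/(2(L-1)n)$ by Equation 2, and the last term is $e^{-L\epsilon^2/(2\Lambda^2)}\le\delta_j/(2n)$ by Equation 1. Summing over the $n$ neighbors, averaging over histories, and summing over stages gives

$$E[N]\le\sum_{j\ge1}\delta_j=\delta .$$

Hence $N=0$ with probability at least $1-\delta$, which is Part 1. Also $N<\infty$ with probability 1. An endless run with $N<\infty$ would follow an infinite, strictly improving path after its last misjudgment, and this gives Part 3. □ (Theorem 1)

**Further Extensions:** The same count says more about the unmodified PALO₁ in infinite spaces, if we use a sharper tail bound. Theorem 1 does not depend on what follows.

Let $X$ have mean $\mu$ and lie in $[a,a+\Lambda]$ with $\Lambda>0$. Then for all $t>0$,

$$Pr[\,\bar X_i-\mu\ge t\Lambda\,]\le\exp\left\{-i\left(2t^2+\tfrac49t^4\right)\right\}. \tag{4}$$

This combines two published bounds. With $p=(\mu-a)/\Lambda$, [Hoe63, Theorem 1] bounds the left side by $e^{-iD}$, where $D$ is the Kullback–Leibler divergence of Bernoulli$(p+t)$ from Bernoulli$(p)$. (The case $p+t=1$ is a limit, and the probability is zero if $p+t>1$.) Kullback's inequality [Kul67] states that $D\ge V^2/2+V^4/36$ for distributions at $L^1$ distance $V$; see also [RW09, Appendix A]. Here $V=2t$.

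**Theorem 2** *In any space, with probability 1, either PALO₁ halts or $\sum_j\Lambda(\Theta_j,\Theta_{j+1})<\infty$. If $c$ takes only finitely many values, then PALO₁ halts with probability 1.*

**Proof:** Put $x=\epsilon/(4\lambda)$. For a neighbor with $\Lambda>0$, let $x_i=r_i/\Lambda$. We first check that $x_i\ge x$. For $i=L$ this follows from $\Lambda\le2\lambda$. For $i<L$, Equation 1 gives $i<8(\lambda/\epsilon)^2\ln(2n/\delta_j)$, and so

$$x_i^2\ge\frac1{2i}\ln\frac{2n}{\delta_j}>x^2.$$

Choose $s\in(0,1)$, depending only on $x$, so close to 1 that $s^2+\frac29s^4x^2\ge1$. Put $\kappa=(1-s)x>0$, and call a climb *short* if $\mu\le\kappa\Lambda$.

A climb with $\Lambda=0$ has $\mu=\bar X_i>0$, so it is not short. If $\Lambda>0$, a short climb at sample $i$ forces

$$\bar X_i-\mu>(x_i-\kappa)\Lambda\ge s\,x_i\Lambda .$$

Given the history before the stage, Equation 4 bounds the probability of this event by

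$$\exp\left\{-2ix_i^2\left(s^2+\tfrac29s^4x_i^2\right)\right\}\le e^{-2ir_i^2/\Lambda^2}.$$

These are the terms of Equation 3, so the expected number of short climbs is at most $\delta$. Almost surely, then, an endless run has a stage $J$ from which no climb is short. Telescoping the gains gives

$$\kappa\sum_{j\ge J}\Lambda(\Theta_j,\Theta_{j+1})\le\sum_{j\ge J}\bigl(\mathrm C[\Theta_{j+1}]-\mathrm C[\Theta_j]\bigr)\le\lambda ,$$

which proves the first claim.

If $c$ takes finitely many values, so do the ranges, and a summable sequence of ranges is eventually zero. Each later gain is then a positive difference of two values of $c$, and so is at least a fixed positive constant. As $\mathrm C$ is bounded, the run cannot be endless. □ (Theorem 2)
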